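# The Frame Complexity of Certified Robustness against Camera Motion in Unknown Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pixel-wise smoothing certifies an image classifier against camera motion, and its cost is measured in captured frames. The existing certificates treat one motion axis at a time, need a point cloud of the scene, and have no matching lower bound. We determine how many frames are needed when no scene model is available. Let the classifier have input dimension $d$, smoothing level $\sigma$ and certified $\ell_2$ radius $r$, and let $\Lambda$ measure the fineness of the scene. For $\Lambda\ge(d/r)^7$, the optimal number of frames is

$$\Theta\!\left(\frac{d}{\sigma^2+r^2/d}+\frac{d\log\Lambda}{r^2}\right).$$

The upper bound covers all six degrees of freedom and uses high-resolution RGB frames from random positions. The lower bound holds for one axis and adaptive cameras. For larger $\Lambda$ it holds even for matte scenes of known geometry. Without smoothing the cost is quadratic in $d$, and with smoothing it is linear. The reason is that each frame contains one ray of every nearby view, and such rays can be turned into exact samples of the Gaussian-smoothed image.

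## 1 INTRODUCTION

A camera on a robot or vehicle is never exactly where it should be, and a small change of pose can change the output of a vision model. A robustness certificate rules this out for a whole set of poses. Camera motion is harder to certify than additive noise or planar warping, because a moving camera uncovers parts of the scene that the original image does not contain. The certifier must therefore know the scene or look at it again.

Hu et al. (2024) made the number of frames the measure of efficiency. They smooth the classifier with pixel-wise Gaussian noise, partition one motion axis uniformly, and check that the certified radius covers the change between neighboring frames. Their partition is computed from a complete point cloud, or from a single-frame cloud under a convexity assumption. This leaves three questions. Can all six degrees of freedom (6-DoF) be certified without a scene model? What is the least number of frames that any method needs? Does pixel-wise smoothing lower that number?

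We answer all three for cameras whose pixels average the incoming light. Two observations drive the upper bound. First, a frame taken at $c'$ contains the ray through $c$, for every nearby center $c$ at once. Second, the resulting sampling error need not be treated as an adversarial perturbation. It can be converted exactly into the Gaussian noise that the smoothed classifier adds anyway. Our contributions are as follows.

- We give a certifier for 6-DoF motion that needs no point cloud, depth or reflectance model. Its frame count is logarithmic in the fineness of the scene (Theorem 4.3).
- We prove a lower bound that matches it in $d$, $\sigma$, $r$ and $\Lambda$ simultaneously (Theorems 5.2 and 5.3). Six axes cost a constant factor more than one, and smoothing saves a factor of order $1+d/\log\Lambda$.
- We show that polynomially many frames in $\Lambda$ are needed if the camera stays on a lateral motion axis, or if the certificate may never err (Theorem 5.4).

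## 2 RELATED WORK

**Certification against Semantic and Camera Transformations.** Gaussian smoothing gives $\ell_2$ certificates (Cohen et al., 2019; Salman et al., 2019). Fischer et al. (2020) and Li et al. (2021) extend it to image transformations by bounding an interpolation error in $\ell_2$. Hu et al. (2024) do so for one-axis camera motion and are the closest earlier work. Hu et al. (2022) and Ruan et al. (2023) smooth over poses instead. This certifies a different classifier, which needs new views for each prediction. The camera-motion benchmark of the 2026 verification competition still uses one axis and a dense point cloud (Ladner et al., 2026). We know of no lower bound on frames in this literature.

**Light Field Sampling.** Assembling a new view from rays of other views is light field rendering (Levoy and Hanrahan, 1996; Gortler et al., 1996). Trading aliasing for noise by random sampling goes back to Cook (1986). Plenoptic sampling (Chai et al., 2000; Lin and Shum, 2004) finds the camera spacing that avoids rendering artifacts. Our task is to decide a property of every view, which turns out to be cheaper than reconstructing the views.

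**Exact Sampling and Hard Instances.** Lemma 4.2 is a Bernoulli factory in the spirit of Keane and O'Brien (1994). It uses the standard Poisson device for exponential acceptance probabilities; see Dughmi et al. (2017). Our matte scene is a quantitative relative of the digital sundial of Falconer (1986). It uses the parabola-and-tangent identity that also underlies the point-line constructions of Hunter et al. (2026) and Pohoata (2026). We stack parabolas in depth so that a constant fraction of the light from each viewpoint is used. The testing arguments adapt the second-moment method (Ingster and Suslina, 2003) and the dual-distance method (Ben-Sasson et al., 2005).

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d=Km^2$ | entries of a $K$-channel $m\times m$ image | $L$ | light field |
| $\mathcal S$ | set of poses to certify | $\phi(\alpha)$ | image at pose $\alpha$ |
| $\rho$ | translation radius | $h,\ g$ | base and smoothed classifiers |
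| $\Lambda$ | fineness of the scene | $\mathrm{Rad}$ | certified $\ell_2$ radius |

Throughout, $K$ and $\rho\in(0,1/10]$ are fixed. The constants $C,C_1,d_0$ and all implied constants depend only on them.

## 3 BACKGROUND AND PROBLEM FORMULATION

### 3.1 Light Fields and Image Projection

Let $\Omega$ be the closed ball of radius $2\rho$ about the origin. We assume that it is free space.

**Definition 3.1 (Scene).** A scene is a Borel function $L:\Omega\times S^2\to[0,1]^K$, the color seen from $c$ in direction $u$, such that $L(c,u)=L(c',u)$ whenever $c-c'$ is parallel to $u$. Put

$$\omega_\tau(c,u)=\sup\{\|L(c',u')-L(c,u)\|_\infty:\ c'\in\Omega,\ |c'-c|\le\tau,\ |u'-u|\le\tau\}.$$

For $\Lambda\ge1$, the scene is *$\Lambda$-regular* if $\int_{S^2}\omega_\tau(c,u)\,du\le\Lambda\tau$ for all $|c|\le\rho$ and $\tau>0$.

This allows occlusion, sharp edges and view-dependent color. One example is a *matte voxel scene*. Divide the box $Q=[-\frac12,\frac12]^2\times[1,2]$ into $n^3$ closed cubes, each empty or opaque with one color. A ray takes the color of the first opaque cube it meets, and is gray (value $1/2$) if there is none. Every such scene is $O(n^2)$-regular (Lemma A.2).

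**Definition 3.2 (Image projection).** A pose is $\alpha=(c,U)$ with $|c|\le\rho$ and $U\in SO(3)$. The image plane is the square of slopes $b\in[-\frac1{10},\frac1{10}]^2$, divided into $m\times m$ pixels. Let $u(b)$ be the unit vector along $(b,1)$. For each pixel and channel, the image $\phi(\alpha)\in[0,1]^d$ records the average of $L(c,Uu(b))$ over that pixel.

### 3.2 Threat Model and Certification Goal

The adversary picks any pose in a set $\mathcal S$. The goal is to certify that the prediction is a given label $y$ at all of them.

**Definition 3.3 (Smoothed classifier and radius).** Let $h$ be a measurable classifier on $\mathbb R^d$ and let $\xi\sim\mathcal N(0,\sigma^2I_d)$. For $\sigma>0$, let $g(x)$ be the most likely value of $h(x+\xi)$, and put

$$\mathrm{Rad}(x)=\sigma\,\Phi^{-1}\big(\Pr[h(x+\xi)=y]\big),$$

where $\Phi$ is the standard normal distribution function. For $\sigma=0$, let $g=h$ and $\mathrm{Rad}(x)=\mathrm{dist}(x,\{h\ne y\})$.

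For $\sigma>0$ this is the radius used in Monte Carlo certification (Cohen et al., 2019). The case $\sigma=0$ covers arbitrary unsmoothed classifiers.

**Definition 3.4 (Frame complexity).** A certifier knows $h,y,\sigma,r,\Lambda$ and $\mathcal S$. It takes frames of any resolution from centers in $\Omega$, possibly adaptively and at random, and then certifies or abstains. It has *error $\beta$* if, in every $\Lambda$-regular scene, both of the following hold.

- *Soundness.* If $g(\phi(\alpha))\ne y$ for some $\alpha\in\mathcal S$, it certifies with probability at most $\beta$.
- *Completeness.* If $\mathrm{Rad}(\phi(\alpha))\ge r$ for all $\alpha\in\mathcal S$, it certifies with probability at least $1-\beta$.

The frame complexity $N^*$ is the least $N$ such that every $h$ has a certifier with error $1/3$ that takes at most $N$ frames.

We always assume $\sigma\in[0,1]$ and $r\in(0,1]$.

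## 4 RAY-SAMPLED CERTIFICATION METHOD

Fix the resolution

$$\tau=\frac{r}{8C_1\Lambda d^{3/2}},$$

with $C_1$ from Lemma A.1. Let $\mathcal S_\tau\subset\mathcal S$ be a $\tau$-net in the metric $\max(|c-c'|,\|U-U'\|_{\rm op})$, of size at most $(C/\tau)^6$. By that lemma, each image $\phi(\alpha)$ with $\alpha\in\mathcal S$ is within $r/(8\sqrt d)$ of the image at a net pose. The net is used only for computation, and the camera does not visit it.

### 4.1 One Ray per Frame for Every Pose

Draw centers independently and uniformly from the sphere $\partial\Omega$. At each center take $O(1)$ frames, in fixed orientations that cover all directions, with sensor elements of angular diameter at most $\tau$.

**Lemma 4.1 (Ray sampling).** There is a constant $\kappa>0$ with the following property. For every pose $\alpha$ there is $\tilde x\in[0,1]^d$ with $\|\tilde x-\phi(\alpha)\|_2\le r/(8\sqrt d)$ such that each center independently yields, with probability $\kappa$, a uniformly random index $i\in\{1,\dots,d\}$ and a random bit of mean $\tilde x_i$.

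The same frames serve all poses. The proofs for this section are in Appendix B.

### 4.2 Exact Pixel-wise Smoothing from Sampled Rays

Estimating $\tilde x$ to $\ell_2$ error $r$ takes about $d/r^2$ bits per entry. The smoothed classifier, however, only needs samples of $\tilde x+\xi$. Averaging a few bits does not produce them: the variance is unknown, and the error of the normal approximation accumulates over $d$ entries. An exact sampler avoids both problems.

**Lemma 4.2 (Gaussian factory).** There are a constant $\theta>0$ and an algorithm that, given independent bits of unknown mean $x\in[0,1]$, outputs an exact sample of $\mathcal N(x,1)$. The number $W$ of bits it reads satisfies $\mathbb E e^{\theta W}\le5$.

To sample $\mathcal N(x,\sigma^2)$, average $t=\lceil\sigma^{-2}\rceil$ outputs and add independent Gaussian noise of variance $\sigma^2-1/t$.

### 4.3 Certification without a Scene Prior

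Let $\beta\in(0,1/3]$ and $\ell=\log(2\Lambda d/(r\beta))$. When $\sigma\ge r/\sqrt d$, put

$$\lambda=r/\sigma,\qquad \lambda_0=\min(\lambda,1),\qquad G=\big\lceil C\big(\log(1/\beta)+\ell/\lambda^2\big)\big\rceil,$$

with $C$ large. The certifier proceeds as follows.

1. Capture frames as in Section 4.1.
2. For each $\alpha\in\mathcal S_\tau$, use Lemmas 4.1 and 4.2 to draw $G$ samples of $\tilde x+\xi$. Abstain if the bits run out.
3. Certify if, at every net pose, $h$ returns $y$ on more than a fraction $\Phi(\lambda_0/2)$ of the samples.

When $\sigma<r/\sqrt d$, the certifier instead averages the bits to get an estimate $\hat x$. It certifies if $\mathrm{Rad}(\hat x)>r/2$ at every net pose.

**Theorem 4.3 (Certification for 6-DoF motion).** For every $\mathcal S$, $h$ and $\Lambda\ge1$, this non-adaptive certifier achieves error $\beta$ with

$$O\!\left(\frac{d\log(1/\beta)}{\sigma^2+r^2/d}+\frac{d}{r^2}\log\frac{2\Lambda d}{r\beta}\right)\ \text{frames}.$$

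## 5 LOWER BOUNDS

We now ask whether a better choice of frames can do more. In this section $d\ge d_0$, and $\mathcal S$ contains the $x$-axis translations $((t,0,0),I)$ for $|t|\le\rho$. The proofs are in Appendix C.

### 5.1 Scenes with Many Private Views

Let $M$ be a large multiple of $m$. Divide the image plane into $M\times M$ *blocks*, so that each pixel is a union of blocks. For $1\le j\le k:=M-1$, put $e_j=(-\rho j/M,0)\in\mathbb R^2$ and $\alpha_j=((e_j,0),I)$.

**Lemma 5.1 (View selector).** There is a scene with $kM^2$ *patches*, one for each *class* $j$ and each block, whose colors can be chosen freely. Everything else is gray. For every coloring the scene is $O(M^2)$-regular, and the following hold with $a=1/500$.

1. At pose $\alpha_j$, each block shows only gray and its own class-$j$ patch. The patch fills at least a fraction $a$ of the block.
2. A frame that sees two or more classes sees at most four patches of each class. A frame whose center has third coordinate zero sees at most one class.
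3. At any pose, each patch fills at most a fraction $C/M^2$ of the image.

The same properties hold for a matte voxel scene that is $O(M^{16})$-regular, with frames allowed from anywhere outside $Q$.

The matte case is the delicate one. A screen of slits can show $k$ different pictures, but each then fills only about $1/k$ of its view. We need a constant fraction.

### 5.2 The Optimal Number of Frames

**Theorem 5.2 (Lower bound).** If $\Lambda\ge(d/r)^7$, then

$$N^*=\Omega\!\left(\frac{d\log\Lambda}{r^2}\right)\qquad\text{and}\qquad N^*=\Omega\!\left(\frac{d}{\sigma^2+r^2/d}\right).$$

If $\Lambda\ge(d/r)^{50}$, both bounds hold for matte voxel scenes, even when the certifier is told which voxels are opaque and may take frames from anywhere outside $Q$.

Together with Theorem 4.3 at $\beta=1/3$, this gives the main result.

**Theorem 5.3 (Frame complexity).** Let $d\ge d_0$, $\sigma\in[0,1]$, $r\in(0,1]$ and $\Lambda\ge(d/r)^7$. For every $\mathcal S$ between the $x$-axis translations and the set of all poses,

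$$N^*=\Theta\!\left(\frac{d}{\sigma^2+r^2/d}+\frac{d\log\Lambda}{r^2}\right).$$

For $\sigma\ge r$ the cost is $\Theta(d\log\Lambda/r^2)$. For an unsmoothed classifier with the same radius it is $\Theta(d(d+\log\Lambda)/r^2)$. Any method that reconstructs all views to $\ell_2$ error $r/3$ also certifies unsmoothed classifiers, so it must pay the larger cost. Covering a reconstruction error by the certified radius therefore cannot realize the saving that smoothing offers.

### 5.3 Necessity of Random Frames off the Motion Axis

**Theorem 5.4 (Restricted certifiers).** Let $\Lambda\ge(d/r)^7$. Suppose that a certifier with error $1/3$ either takes all frames from the plane of $x$- and $y$-translations, or has soundness error zero. Then it needs $\Omega(\Lambda^{1/2})$ frames for some $h$. If $\Lambda\ge(d/r)^{50}$, it needs $\Omega(\Lambda^{1/16})$ frames on matte voxel scenes.

## 6 CONCLUSION AND LIMITATIONS

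We have determined, up to constant factors, the number of frames needed to certify a classifier against camera motion in an unknown fine scene. The order is the same for one lateral axis and for six axes. It is logarithmic in the fineness of the scene, and pixel-wise smoothing lowers its dependence on the input dimension from quadratic to linear.

The results are worst-case, and we report no experiments. The captured frames need known poses and a resolution polynomial in $\Lambda d/r$, far above that of the classifier's input. We count only frames, and the computation over the net is polynomial but large. When $\sigma<r/\sqrt d$, the certifier must also evaluate $\mathrm{Rad}$. Our pixels average light, so the theorems do not apply verbatim to the z-buffer model of Hu et al. (2024). The exponents $7$ and $50$ are not optimized, and the optimal cost for coarser scenes remains open.

## A Preliminary Definitions and Theorems

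Besides the Chernoff, Hoeffding and Pinsker inequalities, we use three known facts.

**(A1)** $\mathrm{Rad}$ is 1-Lipschitz in $\ell_2$, or identically infinite. For $\sigma>0$ this is due to Salman et al. (2019). By definition, $\mathrm{Rad}(x)\le0$ whenever $g(x)\ne y$.

**(A2)** For $\sigma>0$ and $t\ge0$, $\Pr[\|\xi\|_2\le\sigma\sqrt{2d}+t]\ge\Phi(t/\sigma)$. This is Gaussian isoperimetry (Borell, 1975), since the ball of radius $\sigma\sqrt{2d}$ has mass at least $1/2$.

**(A3)** For large $d$, the Gilbert–Varshamov bound gives a binary linear code of length $d$ and dimension at most $d/2$ whose dual has minimum distance above $d/10$. In a uniformly random word of any coset, any $\lfloor d/10\rfloor$ coordinates are independent and uniform.

**Lemma A.1 (Stability).** There is $C_1\ge1$ such that the following holds in every $\Lambda$-regular scene. If each value $L(c,Uu(b))$ in Definition 3.2 is changed by at most $\omega_\tau(c,Uu(b))$ per channel, the image moves by at most $C_1d\Lambda\tau$ in $\ell_2$. In particular, this bounds the effect of moving the pose by at most $\tau$.

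*Proof.* The $\ell_2$ change is at most the $\ell_1$ change, which is at most $d\,\mathbb E_b\,\omega_\tau(c,Uu(b))$ for $b$ uniform on the image plane. The law of $Uu(b)$ has bounded density on $S^2$, so this is $O(d\Lambda\tau)$. ∎

**Lemma A.2.** Every matte voxel scene is $O(n^2)$-regular.

*Proof.* Deform a ray continuously by at most $\tau$. The ordered list of voxels it meets can change only when it crosses a voxel edge. So $\omega_\tau(c,u)=0$ unless the ray passes within $C\tau$ of one of the $3(n+1)^2$ grid segments. These have length $1$ and lie at distance at least $0.9$ from $c$. Each therefore accounts for solid angle $O(\tau)$. ∎

## B Proofs in Ray-Sampled Certification

### B.1 Proof of Lemma 4.1: Ray sampling

Fix $\alpha=(c,U)$. For $c'$ uniform on $\partial\Omega$, let $u=(c-c')/|c-c'|$. The map $c'\mapsto u$ is a bijection onto $S^2$, and the area element of $\partial\Omega$ is at least $|c-c'|^2du\ge\rho^2du$. Hence $u$ has a known density $f_1\ge1/(16\pi)$.

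For uniform $b$, the direction $Uu(b)$ has a known density $f_2\le C$. Keep the center with probability $\kappa f_2(u)/f_1(u)$, where $\kappa=1/(16\pi C)$. The center is kept with probability $\kappa$, and in that case $u=Uu(b)$ with $b$ uniform.

Read the sensor element at $c'$ that contains the direction $u$. Its value is an average of $L(c',u')$ over directions with $|u'-u|\le\tau$. Each such ray passes through $c'+|c-c'|u'$, which is within $3\rho\tau\le\tau$ of $c$ and lies in $\Omega$. So the reading differs from $L(c,u)$ by at most $\omega_\tau(c,u)$ per channel.

Choose a uniform channel. Let $i$ be the entry given by this channel and the pixel containing $b$. Output $i$ and a bit whose mean is the reading in that channel. Let $\tilde x_i$ be the mean of the bit given $i$. Lemma A.1 gives $\|\tilde x-\phi(\alpha)\|_2\le C_1d\Lambda\tau=r/(8\sqrt d)$. ∎

### B.2 Proof of Lemma 4.2: Gaussian factory

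Let $f$ be the standard normal density, and let

$$Z_0=\int f(z)\max(1,e^z)\,dz=\tfrac12+e^{1/2}\Phi(1)<2.$$

Repeat the following round, with fresh bits, until both tests pass. Then output $Y$.

1. Draw $Y$ with density $f(z)\max(1,e^z)/Z_0$.
2. Read a $\mathrm{Poisson}(|Y|)$ number of bits. If $Y<0$, pass when none is $1$. If $Y\ge0$, pass when none is $0$.
3. Read a $\mathrm{Poisson}(1/2)$ number of pairs of bits. Pass when no pair is $(1,1)$.

Given $Y=z$, step 2 passes with probability $e^{xz}$ if $z<0$ and $e^{-(1-x)z}$ if $z\ge0$. Both equal $e^{xz}/\max(1,e^z)$. Step 3 passes independently with probability $e^{-x^2/2}$. The density of drawing and accepting $z$ is therefore

$$f(z)e^{xz-x^2/2}/Z_0=f(z-x)/Z_0.$$

So the output is $\mathcal N(x,1)$, and a round is rejected with probability below $1/2$.

The number $W_1$ of bits read in one round has a law independent of $x$, with all exponential moments finite. Choose $\theta>0$ with $\mathbb Ee^{2\theta W_1}\le9/8$. By Cauchy–Schwarz, $\mathbb E[e^{\theta W_1}\mathbf 1_{\rm reject}]\le3/4$. Summing over the number of rejected rounds gives $\mathbb Ee^{\theta W}\le4\sqrt{9/8}<5$. ∎

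### B.3 Proof of Theorem 4.3: Certification for 6-DoF motion

Note that $\log(d|\mathcal S_\tau|/\beta)=O(\ell)$. We will choose an integer $J$ that is at least a large multiple of $\ell$, and use $\lceil2dJ/\kappa\rceil$ centers.

For a fixed net pose and entry, the number of bits supplied is binomial with mean at least $2J$. It is below $J$ with probability at most $e^{-J/4}$. So, except with probability $\beta/3$, every entry at every net pose receives $J$ bits.

For the analysis, extend each list of bits to an infinite independent sequence with the same mean. For a fixed pose, the $d$ sequences are independent. The real run either abstains for lack of bits or agrees with the run on the extended sequences. Different poses are combined only by union bounds, so their dependence does not matter.

**Case $\sigma\ge r/\sqrt d$.** Each entry needs $Gt$ calls of the factory. These read more than $J$ bits with probability at most $5^{Gt}e^{-\theta J}$. Take $J$ to be a large multiple of $Gt+\ell$. Then, except with probability $\beta/3$, no demand exceeds $J$. Since $t\le2\sigma^{-2}$ and $r\le1$,

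$$J=O\big(\sigma^{-2}\log(1/\beta)+\ell/r^2\big).$$

In the extended run, the number of votes for $y$ at a net pose is $\mathrm{Binomial}(G,p)$ with $p=\Phi(\mathrm{Rad}(\tilde x)/\sigma)$. Write $p_*=\Phi(\lambda_0/2)$, and note that $r/\sqrt d\le\min(r,\sigma)=\sigma\lambda_0$.

*Soundness.* Suppose that some pose is misclassified. At the nearest net pose, (A1) gives $\mathrm{Rad}(\tilde x)\le r/(4\sqrt d)$. So $p\le\Phi(\lambda_0/4)$ and $p_*-p=\Omega(\lambda_0)$. By Hoeffding's inequality, this pose passes with probability $e^{-\Omega(G\lambda_0^2)}\le\beta$.

*Completeness.* Suppose that the radius is at least $r$ at all poses. Then $p\ge\Phi(3\lambda/4)$ at each net pose. We claim that

$$\mathrm{KL}\big(p_*\,\|\,\Phi(3\lambda/4)\big)=\Omega(\lambda^2).$$

For bounded $\lambda$, this is Pinsker's inequality. For large $\lambda$, the divergence is at least $(1-p_*)\log\frac1{1-\Phi(3\lambda/4)}-\log2$, and the Gaussian tail bound gives the claim. By Chernoff's bound, a net pose fails with probability $e^{-\Omega(G\lambda^2)}\le\beta/(3|\mathcal S_\tau|)$. The total probability of abstaining is at most $\beta$.

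**Case $\sigma<r/\sqrt d$.** Let $\hat x_i$ be the mean of the first $J$ bits of entry $i$. For a unit vector $v$, Hoeffding's inequality gives $\Pr[\langle\hat x-\tilde x,v\rangle>z]\le e^{-2Jz^2}$. A $\frac12$-net of the unit sphere, of size at most $5^d$, then gives

$$\Pr[\|\hat x-\tilde x\|_2>r/8]\le5^de^{-Jr^2/128}.$$

Take $J$ to be a large multiple of $(d+\ell)/r^2$. Except with probability $\beta/3$, this error is at most $r/8$ at all net poses. Every image is then within $3r/8$ of the estimate at its nearest net pose. By (A1), the test $\mathrm{Rad}(\hat x)>r/2$ is sound and complete.

In both cases the number of frames is $O(dJ)$, which is the stated bound. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 5.1: View selector

Write points as $(P,Z)\in\mathbb R^2\times\mathbb R$. A ray directed toward increasing $Z$ lies on a line $P=e+bZ$. Norms on $\mathbb R^2$ are sup norms. Both constructions will satisfy item 1 and the following property.

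> **(∗)** A ray that sees a patch of class $j$ has $|b|\le4$ and $|e-e_j|\le\eta:=\rho/(1000M^2)$. Its slope $b$ is within $\eta$ of the block of that patch.

**Step 1: (∗) implies items 2 and 3.** The rays that see one patch have slopes in a square of side $O(1/M)$. This gives item 3.

All rays of a frame centered at $(P_c,Z_c)$ satisfy $e+bZ_c=P_c$. If two of them see different classes, then

$$8|Z_c|\ge|e-e'|\ge\rho/(2M).$$

So $Z_c\ne0$, and the slopes of the rays that see any one class form a set of diameter at most $2\eta/|Z_c|\le0.032/M$. Blocks have side $0.2/M$, so at most four are within $\eta$ of this set. This gives item 2.

**Step 2: a view-dependent scene.** Suppose that $b$ lies in a block whose class-$j$ patch has color $\chi$, and that $|e-e_j|\le\eta$. Give this ray the color

$$\tfrac12+\big(1-|e-e_j|/\eta\big)\big(\chi-\tfrac12\big).$$

All other rays are gray. Item 1 and (∗) are immediate. The color is $O(M^2)$-Lipschitz in $e$, and as a function of $b$ it jumps only on $O(M)$ segments. Hence the scene is $O(M^2)$-regular.

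**Step 3: the matte scene.** Put $B=4M^2$, $F=M^5$, $T=M^6$ and $n=M^8$. On $Q$ use the coordinates

$$z=T\Big(\frac34-\frac1Z\Big),\qquad X_1=\frac{2MT}{\rho}\,\frac{P_1}{Z},\qquad X_2=\frac{T}{10}\,\frac{P_2}{Z}.$$

The coordinate $z$ increases with $Z$. The line $P=e+bZ$ becomes

$$X=w+2sz,\qquad s=\Big(-\frac{Me_1}{\rho},\,-\frac{e_2}{20}\Big),\qquad w=\Big(\frac{2MT}{\rho}\big(b_1+\tfrac34e_1\big),\ \frac{T}{10}\big(b_2+\tfrac34e_2\big)\Big),$$

where in this display $e_1,e_2$ are the coordinates of $e$. The rays from $\alpha_j$ have $s=(j,0)$. Place the following flat masks in $Q$.

- *Filters.* For $1\le i\le F$, the mask at $z=-i/2$ consists of all $X$ at distance at least $1/10$ from $\mathbb Z^2$.
- *Selectors.* For integers $0\le j\le M$ and $0\le t<B/2$, the mask $(j,t)$ at $z=j+tB$ consists of all $X$ with $X_1\in j^2-t+[-\frac14,\frac14]+B\mathbb Z$.

A voxel is opaque if it meets a mask, or meets a face of $Q$ other than the front face $Z=1$. For $0<j<M$, the class-$j$ patch of a block consists of those voxels of the masks $(j,t)$ with $B/4\le t<B/2$ whose projection from $\alpha_j$ lies inside that block. All other opaque voxels are gray. By Lemma A.2 the scene is $O(M^{16})$-regular.

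All masks have $Z=4/3+O(1/M)$. A ray from outside $Q$ that reaches a patch enters through the front face and stays in $Q$ until it ends. Hence $|b|\le4$ and $|e|<5$, so $|s_1|\le5M/\rho$ and $|s_2|<1/4$.

A voxel has extent $O(1/M)$ in $X$ and $O(1/M^2)$ in $z$. Distinct masks therefore have distinct voxels. Moreover, a ray with $|s|=O(M)$ that meets a voxel of a mask crosses the plane of that mask within $O(1/M)$ of it.

**Step 4: the action of the masks.** Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer. If a ray passes all filters, then in each coordinate $\|w-is\|_{\mathbb Z}<1/10$ for $1\le i\le F$. Taking differences gives $\|is\|_{\mathbb Z}<1/5$ for $0\le i<F$. The multiples of $\|s\|_{\mathbb Z}<1/5$ cannot jump over the interval $[\frac15,\frac45]$. Thus

$$\|s\|_{\mathbb Z}<\frac1{5(F-1)}\quad\text{in each coordinate.}\tag{1}$$

Let $\bar s$ and $\bar w$ be the integers nearest to $s_1$ and $w_1$. Selectors have $z=O(M^4)$. So at the plane of $(j,t)$, the coordinate $X_1$ of the ray is within $1/10+O(1/M)<1/8$ of an integer congruent to $\bar w+2\bar sj$ modulo $B$.

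The ray therefore either hits this mask or misses it by at least $5/8$. It is stopped by the first selector $(j,t)$ for which

$$t\equiv t_0+(j-\bar s)^2\pmod B,\qquad\text{where } t_0=-\bar w-\bar s^2.\tag{2}$$

Since $M<B$, selectors with smaller $t$ come first.

**Step 5: proof of (∗).** Suppose that a ray ends on a patch voxel of the mask $(j,t)$, and that $j\ne\bar s$. Move $j$ one step toward $\bar s$ to get $j'\in[0,M]$, and put

$$t'=t-(2|j-\bar s|-1).$$

We have $t\ge M^2$ and $|j-\bar s|=O(M)$, so $0\le t'<t$. The earlier mask $(j',t')$ also satisfies (2), which is a contradiction.

Hence $\bar s=j$. By (1) and $|s_2|<1/4$, we get $|e-e_j|\le5/F\le\eta$. Seen from $\alpha_j$, the endpoint of the ray has slope $b+(e-e_j)/Z$, and this lies in the block of the patch. This proves (∗).

**Step 6: proof of item 1.** Consider a ray from $\alpha_j$ such that $w$ is within $1/20$ of $\mathbb Z^2$ and the residue of $t_0$ lies in $[B/4,B/2)$. It avoids the side faces and passes all filters. Represent $t_0$ by this residue. Since $t_0+M^2<B$, the congruence (2) does not wrap around, and its first solution is $(j,t_0)$.

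The slopes of these rays form a periodic set of density $1/400$, with periods $O(M^{-5})$. Unless its slope is within $O(1/n)$ of a block boundary, such a ray ends on the patch of its own block. So for large $M$, the patch fills at least $1/500$ of the block. By (∗) and the definition of the patches, no other patch is seen there. ∎

### C.2 Proof of Theorem 5.2: Lower bound

Use either scene of Lemma 5.1. Let $M$ be the largest multiple of $m$ for which its regularity bound, $CM^2$ or $CM^{16}$, is at most $\Lambda$. The hypotheses give

$$M\ge(d/r)^3,\qquad \log M=\Theta(\log\Lambda),\qquad |\mathcal S_\tau|\le M^{C}.$$

Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. All classifiers have two labels.

Only the patch colors will vary, so we may tell the certifier everything else. We also tell it the color of every patch that a frame sees. A frame *opens* a class if it sees that class and no other. A certifier with $N$ frames opens at most $N$ classes. By item 2, it sees at most $4N$ patches of each unopened class.

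**First bound.** Put $\mu=r/\sqrt d$ and $\delta=3\mu/a\le1/4$. Let $h(x)=y$ exactly when the mean entry $\bar x$ is below $\frac12+2\mu$. For every $\sigma$, the classifier $g$ agrees with $h$ off the boundary. On the side labelled $y$,

$$\mathrm{Rad}(x)=\sqrt d\,(\tfrac12+2\mu-\bar x).$$

Under the law $\mathbb P_0$, color each patch black or white, independently and uniformly. Under $\mathbb P_j$, do the same, except that patches of class $j$ are white with probability $\frac12+\delta$.

At a fixed pose, $\bar x$ is an affine function of the patch colors. By item 3, its coefficients have sum of squares $O(M^{-2})$. Under $\mathbb P_0$, Hoeffding's inequality shows that with probability $1-o(1)$,

$$|\bar x-\tfrac12|\le C\sqrt{\log M}/M\le\mu/2$$

at all net poses. Then $\mathrm{Rad}\ge r$ at all poses of $\mathcal S$. Under $\mathbb P_j$, item 1 gives $\mathbb E\bar x\ge\frac12+3\mu$ at $\alpha_j$, so this pose is misclassified with probability $1-o(1)$. If $A$ is the event that the certifier certifies, then

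$$\mathbb P_0(A)\ge\tfrac23-o(1),\qquad \mathbb P_j(A)\le\tfrac13+o(1)\quad(1\le j\le k).\tag{3}$$

Suppose that $N\le\log k/(64\delta^2)$. Generate the colors lazily: the successive new patches seen in class $j$ receive the successive terms of an independent sequence of bits. Let $R_j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on the first $4N$ terms of that sequence. Under $\mathbb P_0$, the $R_j$ are independent with mean $1$, and

$$\mathbb E_0R_j^2=(1+4\delta^2)^{4N}\le k^{1/4}.$$

Let $\mathcal O$ be the set of opened classes. The event $A\cap\{j\notin\mathcal O\}$ does not depend on later terms of sequence $j$. Therefore

$$\frac1k\sum_j\mathbb P_j(A)\ge\mathbb E_0\Big[\mathbf 1_A\,\frac1k\sum_{j\notin\mathcal O}R_j\Big]\ge\mathbb P_0(A)-\mathbb E_0\Big|\frac1k\sum_jR_j-1\Big|-\frac1k\,\mathbb E_0\sum_{j\in\mathcal O}R_j.$$

By Cauchy–Schwarz, the last two terms are at most $k^{-3/8}$ and $\sqrt N\,k^{-3/8}$. Since $N\le M^{2/3}\log M$, both are $o(1)$. This contradicts (3). Hence $N=\Omega(\delta^{-2}\log k)=\Omega(d\log\Lambda/r^2)$.

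**Second bound.** Now put

$$D=2(\sigma\sqrt{2d}+r),\qquad \delta=\frac{40D}{a\sqrt d}.$$

Then $\delta^2=\Theta(\sigma^2+r^2/d)$, and we must show $N=\Omega(d/\delta^2)$. This follows from the first bound if $\delta>10^{-5}$, or if $\log M$ exceeds a fixed positive multiple of $d$. We may therefore assume $\delta\le10^{-5}$ and $|\mathcal S_\tau|\le2^{d/5}$.

To *display* $v\in\{\pm1\}^d$ in class $j$, color its patches independently, channel by channel. A channel of a patch that belongs to entry $i$ equals $1$ with probability $\frac12+\delta v_i$, and $0$ otherwise. By item 1, the expected image at $\alpha_j$ is

$$x^{j,v}_i=\tfrac12+a_{j,i}\,\delta v_i,\qquad a\le a_{j,i}\le1.$$

Each pixel contains $(M/m)^2$ blocks. So the expected squared distance of the actual image from $x^{j,v}$ is at most $dm^2/M^2=o(r^2)$.

Under $\mathbb Q_0$, all classes display independent uniform vectors. Independently, let $V\subset\{\pm1\}^d$ be a uniformly random coset of the code in (A3). A fixed sign vector is within Hamming distance $d/100$ of $V$ with probability at most

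$$2^{d/2}\cdot2^{0.1d}\cdot2^{-d}=2^{-0.4d}.$$

Apply this to the signs of $\phi(\alpha)-\frac12$ at each net pose. By a union bound and averaging, we can fix $V$ so that, with $\mathbb Q_0$-probability $1-o(1)$, all these sign vectors are farther than $d/100$ from $V$.

Let $\mathcal C=\{x^{j,v}:1\le j\le k,\ v\in V\}$, and let $h(x)=y$ exactly when $\mathrm{dist}(x,\mathcal C)>D$.

On the event above, every net image is at distance at least $a\delta\sqrt d/10=4D$ from $\mathcal C$. So $h=y$ on the ball of radius $D$ about every image $\phi(\alpha)$ with $\alpha\in\mathcal S$. By (A2), or directly if $\sigma=0$, the radius is at least $r$ at all these poses.

Under $\mathbb Q_j$, class $j$ instead displays a uniform word of $V$. With probability $1-o(1)$, the image at $\alpha_j$ is within $D/2$ of $\mathcal C$. Then $h\ne y$ on the ball of radius $D/2=\sigma\sqrt{2d}+r$ about it, and (A2) shows that $g$ misclassifies it. Thus (3) holds with $\mathbb Q$ in place of $\mathbb P$.

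Let $q=\lfloor10^{-8}\delta^{-2}\rfloor$, and suppose that $N\le dq/(4K)$. Then $N\le d^2/r^2=o(k)$. So some class $j$ is opened with $\mathbb Q_0$-probability $o(1)$.

Generate the bits of each entry $i$ of this class lazily, in batches of $q$. The two possible laws of a batch, for $v_i=1$ and $v_i=-1$, have relative entropy at most $16q\delta^2$. By Pinsker's inequality, their total variation distance is some $\epsilon\le3\cdot10^{-4}$. A batch can therefore be generated as follows. With probability $1-\epsilon$, draw it from a law that does not depend on $v_i$. Otherwise, *consult* $v_i$ and draw it from the corresponding residual law.

Until class $j$ is opened, at most $d+4KN/q\le2d$ batches are started. By Markov's inequality, more than $d/10$ of them consult $v$ with probability at most $0.01$.

Stop the run just before class $j$ is opened, or just before the number of consulted coordinates would exceed $d/10$. By (A3), each newly consulted coordinate is uniform given the past, under both $\mathbb Q_0$ and $\mathbb Q_j$. The stopped runs therefore have the same law, and

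$$|\mathbb Q_0(A)-\mathbb Q_j(A)|\le0.01+o(1).$$

This contradicts (3). Hence $N>dq/(4K)=\Omega(d/\delta^2)$. ∎

### C.3 Proof of Theorem 5.4: Restricted certifiers

Choose $M$ as in Appendix C.2, and use the mean-brightness classifier from the first bound. It suffices to show $N\ge k/3$, so suppose that $N<k/3$. When all patches are gray, the radius is $2r$ at every pose. The certifier then certifies with probability at least $2/3$.

If at least half of the patches of class $j$ are made white, item 1 gives

$$\bar x\ge\tfrac12+a/4>\tfrac12+2r/\sqrt d$$

at $\alpha_j$. So that pose is misclassified.

*Frames in the plane.* By item 2, each frame sees at most one class. So on the gray scene, some class $j$ is seen with probability below $1/3$. Make this class white. The run is unchanged unless class $j$ is seen, so the certifier still certifies with probability above $1/3$. This contradicts soundness.

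*Zero soundness error.* In every certifying run on the gray scene, some class is unopened, and at most $4N\le M^2/2$ of its patches are seen. Making its unseen patches white leaves the run unchanged and creates a misclassified pose. There are finitely many such recolorings, so one of them is certified with positive probability. This is again a contradiction. ∎
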